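# LOOKAHEAD CAN CONVERGE TO SADDLE POINTS AND LOCAL MAXIMA: THE EXACT STEP-SIZE THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lookahead is known to find stationary points of smooth non-convex functions. We ask whether these points can be unstable. With slow step size $\alpha$, inner loop length $\tau$ and fast learning rate $\gamma$, we prove that Lookahead avoids the strict saddles of all $L$-smooth functions, from almost every initialization, exactly when
$$\gamma L<\Big|1-\big(\tfrac{1-\alpha}{\alpha}\big)^{1/\tau}e^{i\pi/\tau}\Big|.$$
The known convergence condition permits larger learning rates. With stochastic gradients, the failure persists under small perturbations: at or above the threshold, Lookahead can converge almost surely, from every initialization, to a strongly curved local maximum that SGD avoids. We also find the corresponding threshold for parallel agents. For Local SGD it is $\sin(\pi/2\tau)$.

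***Index Terms***— Lookahead optimizer, saddle points, stochastic non-convex optimization, Local SGD.

## 1. INTRODUCTION

Supervised training of a neural network leads to the non-convex problem
$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1m\sum_{j=1}^m f_j(x), \tag{1}$$
where $f_j$ is the loss on sample $j$. Stochastic gradient descent (SGD) repeatedly draws an index $j$ and moves from $x$ to $x-\gamma\nabla f_j(x)$. The Lookahead optimizer [1] takes $\tau$ such steps and then keeps a fraction $\alpha$ of the total displacement.

Wang, Tantia, Ballas and Rabbat [2] analyzed Lookahead for objectives with $L$-Lipschitz gradients and unbiased gradient noise of bounded variance. They obtained first-order stationarity guarantees, for fixed and for diminishing learning rates, under the condition
$$\alpha\gamma L+(1-\alpha)^2\gamma^2L^2\tau(\tau-1)\le 1. \tag{2}$$
Their analysis was extended to nested Lookahead in [3]. These results do not distinguish minima from saddles or maxima.

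For gradient descent, the distinction is well understood. If $\gamma L<1$, almost no initialization converges to a strict saddle [4], and there are versions for vanishing step sizes [5]. For a fixed objective, almost every larger step size is also safe, although exceptional ones exist [6, 7]. Saddle avoidance was recently proved for a perturbed Schedule-Free method, again for $\gamma L<1$ [8]. Constant-step SGD can converge to a local maximum when multiplicative noise outweighs the negative curvature [9]. To our knowledge, it has not been determined whether Lookahead inherits saddle avoidance from its base optimizer.

Our contribution is an exact answer. Avoidance holds for all smooth objectives if and only if $\gamma L<h_*$, where
$$h_*=\big|1-qe^{i\pi/\tau}\big|,\qquad q=\Big(\frac{1-\alpha}{\alpha}\Big)^{1/\tau}. \tag{3}$$
The same number decides whether strong negative curvature is enough to repel stochastic Lookahead from a local maximum. Both failures occur within the region (2), and at arbitrarily small values of $\gamma L$.

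The mechanism is easiest to see in the two-agent description of [2], where one agent follows gradients and the other stands still. The moving agent can turn a perturbation through half a revolution, while the idle agent preserves it. Averaging then cancels the perturbation, even if it was the one needed to escape.

## 2. THE LOOKAHEAD OPTIMIZER

Algorithm 1 states the method with $n$ fast agents. Lookahead is the case $n=1$. For $n\ge2$ it is SlowMo [10] without momentum, and setting $\alpha=1$ then gives Local SGD [11].

> **Algorithm 1:** Lookahead with $n$ fast agents
>
> **Input:** $z_0$; slow step $\alpha\in(0,1]$; loop length $\tau\ge1$; learning rates $\gamma_t>0$.
>
> **For** each round $t=0,1,\dots$
> 1. Each agent $k$ sets $x^k_{t,0}=z_t$.
> 2. For $l=0,\dots,\tau-1$, it computes $x^k_{t,l+1}=x^k_{t,l}-\gamma_t\,g(x^k_{t,l})$.
> 3. Set $z_{t+1}=(1-\alpha)z_t+\frac{\alpha}{n}\sum_k x^k_{t,\tau}$.

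With *exact gradients*, $g=\nabla f$, and the value of $n$ is irrelevant. With *sampled gradients*, each call returns $\nabla f_j$ for an independent uniform index $j$.

Table 1 compares (2) with (3). For $\alpha=0.8$, condition (2) admits learning rates beyond $h_*$ in each column.

| $(\alpha,\tau)$ | (0.5, 5) | (0.5, 10) | (0.8, 5) | (0.8, 10) | (0.8, 20) |
|---|---|---|---|---|---|
| Largest $\gamma L$ satisfying (2) | 0.400 | 0.200 | 0.725 | 0.428 | 0.232 |
| $h_*$ | 0.618 | 0.313 | 0.590 | 0.319 | 0.166 |

**Table 1:** The convergence condition and the avoidance threshold, rounded to three decimals.

## 3. CONVERGENCE ANALYSIS

We call a function *$L$-smooth* if it is $C^2$ and its Hessian has operator norm at most $L$. A *strict saddle* is a stationary point whose Hessian has a negative eigenvalue.

With exact gradients and learning rate $\gamma$, the Jacobian of one round is
$$J=(1-\alpha)I+\alpha(I-\gamma H_{\tau-1})\cdots(I-\gamma H_0), \tag{4}$$
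where $H_l$ is the Hessian at the $l$th fast iterate. For a quadratic with Hessian $H$, this equals $p(H)$, where
$$p(\lambda)=1-\alpha+\alpha(1-\gamma\lambda)^\tau .$$
If $\gamma L<1$, then $p$ is positive on $[-L,L]$, so quadratics reveal no difficulty. In general, however, the factors in (4) do not commute [12], and a product of positive definite matrices can have negative eigenvalues [13].

The right set to examine is the complex disc $D=\{\lambda\in\mathbb C:|\lambda|\le L\}$. The roots of $p$ are $(1-q\omega)/\gamma$ with $\omega^\tau=-1$, and their smallest modulus is $h_*/\gamma$. Hence
$$p\text{ has no root in }D\iff\gamma L<h_*. \tag{5}$$

**Lemma 1.** *Let $v$ be a unit vector.*

*(a) If all $\|H_l\|\le L$, there is $\lambda\in D$ with $\|Jv\|=|p(\lambda)|$ and $\langle v,Jv\rangle=\operatorname{Re}p(\lambda)$.*

*(b) Let $\lambda\in\mathbb C$, $c\in\mathbb R$, and let $u\perp v$ be a unit vector. There are symmetric orthogonal matrices $R_l$ such that $H_l=cI+|\lambda-c|R_l$ gives*
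$$Jv=\operatorname{Re}p(\lambda)\,v+\operatorname{Im}p(\lambda)\,u.$$

Unless stated otherwise, we use (b) with $c=0$. The planar reduction behind the lemma is the one used for scaled relative graphs [14] and the conformal range [15]. In continuous time, a related half-turn bound underlies the convergence of the Magnus series [16].

### 3.1. Main Results

The first theorem covers fixed and diminishing learning rates together. All proofs appear in Section 3.2.

**Theorem 1** (Saddle avoidance, exact gradients)**.** *Let $d\ge2$, $0<\gamma_t\le2/L$ and $\sum_t\gamma_t=\infty$.*

*(a) Suppose $\gamma_tL<h_*$ for all $t$. For every $L$-smooth $f$, the set of $z_0$ from which $z_t$ converges to a strict saddle has Lebesgue measure zero.*

*(b) Suppose $\gamma_tL\ge h_*$ for at least one $t$. Given any ball, there is a coercive, $C^\infty$, $L$-smooth $f$ with a non-degenerate strict saddle to which $z_t$ converges from every $z_0$ in that ball.*

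*(c) For a fixed $L$-smooth $f$, loop length and schedule, the conclusion of (a) holds for all but countably many $\alpha$, without the hypothesis $\gamma_tL<h_*$.*

The threshold equals $1$ when $\alpha=1$ and $1/\alpha$ when $\tau=1$, as expected for gradient descent. For fixed $\alpha<1$,
$$\lim_{\tau\to\infty}\tau h_*=\sqrt{\pi^2+\log^2\tfrac{1-\alpha}{\alpha}}. \tag{6}$$
At $\alpha=0.8$ this limit is about $3.43$, whereas (2) allows $\gamma L\tau$ to approach $5$. Thus (2) permits failure at arbitrarily small learning rates.

For $\alpha\le1/2$ and $\tau\ge2$, on the other hand, (2) implies $\gamma L<h_*$. Indeed, $q\ge1$ gives
$$h_*^2=(1-q)^2+4q\sin^2(\pi/2\tau)\ge8/\tau^2,$$
so the left side of (2) exceeds one when $\gamma L\ge h_*$.

By part (c), a random perturbation of $\alpha$ repairs the exact-gradient method. This remedy fails under sampling. We now fix $\gamma_t=\gamma$ and consider a point that is stationary for every sample, as the origin is for a deep linear network without biases. Define
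$$\delta=\begin{cases}\min_{\lambda\in D}|p(\lambda)|,&n=1,\\[2pt] \min_{\lambda\in D}\operatorname{Re}p(\lambda),&n\ge2.\end{cases} \tag{7}$$
Since $p(0)=1$, we have $\delta\le1$.

**Theorem 2** (Sampled gradients, below the threshold)**.** *Suppose $\delta>0$. Let each $f_j$ be $L$-smooth with $\nabla f_j(0)=0$, and let $\nabla^2f(0)\preceq-\mu I$, where $\mu>0$ satisfies*
$$\log(1+\alpha\tau\gamma\mu)>\Big(2+4\log\frac1\delta\Big)\frac{\alpha^2\tau\gamma^2L^2(1+\gamma L)^{2\tau-2}}{n}. \tag{8}$$
*Then $\mathbb P(z_t\to0)=0$ for every $z_0\ne0$.*

**Theorem 3** (Sampled gradients, at or above the threshold)**.** *Suppose $\delta\le0$ and let $\varepsilon\in(0,1)$. Let $d\ge3$, or $d\ge2$ if $n$ is one or even. There are finitely many real-analytic, coercive, $L$-smooth losses $f_j$, with bounded gradient noise and $\nabla f_j(0)=0$, such that:*

*(a) $\nabla^2f(0)\preceq-(1-\varepsilon)LI$, yet $z_t\to0$ almost surely from every $z_0$.*

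*(b) For some $\eta>0$, this convergence persists when $\alpha\in(0,1]$ and $\gamma$ change by at most $\eta$ and each $f_j$ is replaced by any $C^2$ function $\tilde f_j$ satisfying*
$$\nabla\tilde f_j(0)=0,\qquad \sup_x\|\nabla^2\tilde f_j(x)-\nabla^2f_j(x)\|\le\eta.$$

*(c) If $\gamma L<1$, then SGD on the $f_j$, with any fixed learning rate in $(0,\gamma]$ and any nonzero initialization, almost surely does not converge to $0$.*

For Lookahead, $\delta>0$ means $\gamma L<h_*$. For example, $\alpha=0.8$, $\tau=5$ and $\gamma L=0.6$ satisfy (2), and Theorem 3 applies to them.

Theorems 2 and 3 describe an abrupt transition. Take $n=1$, fix $\alpha<1$ and the product $\gamma L\tau$, and let $\tau$ grow. If the product is below (6), then $\delta$ tends to a positive limit, and (8) excludes all such maxima with $\mu\ge CL/\tau$ for a constant $C$. If the product is above (6), maxima with $\mu$ arbitrarily close to $L$ can attract almost every run.

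For parallel agents the threshold is the same for all $n\ge2$. When $\gamma L<1$, the largest argument of $1-\gamma\lambda$ on $D$ is $\arcsin(\gamma L)$. For Local SGD, therefore,
$$\delta>0\iff\gamma L<\sin\frac{\pi}{2\tau}.$$
Failure above this value requires no heterogeneity between the agents' data.

### 3.2. Proofs of Main Theorems

**Proof of Lemma 1.** Define
$$\Phi(x)=\langle v,x\rangle+i\,\|x-\langle v,x\rangle v\|.$$
This map is 1-Lipschitz and satisfies $|\Phi(x)|=\|x\|$. Put $v_0=v$ and $v_{l+1}=(I-\gamma H_l)v_l$. Then $|\Phi(v_{l+1})-\Phi(v_l)|\le\gamma L|\Phi(v_l)|$, so
$$\Phi(v_\tau)=\prod_{l=0}^{\tau-1}(1-\gamma\lambda_l)\qquad\text{for some }\lambda_l\in D.$$

We use the Grace–Walsh–Szegő theorem [17, Ch. 3]: if a polynomial $P$ is symmetric and affine in each variable, and $\lambda_0,\dots,\lambda_{\tau-1}$ lie in a closed disc, then $P(\lambda_0,\dots,\lambda_{\tau-1})=P(\lambda,\dots,\lambda)$ for some $\lambda$ in that disc. It gives
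$$\Phi(Jv)=1-\alpha+\alpha\Phi(v_\tau)=p(\lambda),$$
which proves (a).

For (b), identify the span of $v,u$ with $\mathbb C$ through $v=1$ and $u=i$. Set $v_l=(1-\gamma\lambda)^l$. The vectors $|\lambda-c|v_l$ and $(\lambda-c)v_l$ have equal length, so a reflection or the identity maps the first to the second. Call this matrix $R_l$. Then $(I-\gamma H_l)v_l=v_{l+1}$, and $Jv$ corresponds to $p(\lambda)$. ∎

**Proof of Theorem 1(a).** We follow the local-to-global scheme of [4, 5], with a direct cone argument for the local step. Let $F_t$ be the map performed in round $t$, and let $p_t$ be $p$ with $\gamma=\gamma_t$. By (5) and Lemma 1(a), $F_t$ is a local $C^1$ diffeomorphism. Preimages of null sets under $F_t$ are therefore null.

Fix a strict saddle $s$ with Hessian $H$. Let $\Pi$ project onto the span of the eigenvectors with negative eigenvalues, and let $-\mu$ be the negative eigenvalue closest to zero. Put $\kappa=\alpha\tau\mu$. On the range of $\Pi$, the matrix $p_t(H)$ expands by at least $1+\kappa\gamma_t$. On the orthogonal complement its norm is at most one, because $\gamma_tL\le2$.

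The fast iterates started at $z$ satisfy $\|x_l-s\|\le3^l\|z-s\|$. Telescoping the product in (4) gives
$$\|DF_t(z)-p_t(H)\|\le\tau3^{\tau-1}\gamma_t\max_l\|\nabla^2f(x_l)-H\|.$$
There is thus an open ball $U$ around $s$ on which this is at most $\kappa\gamma_t/4$ for every $t$.

Consider two trajectories that stay in $U$ from round $k$ onward. Write
$$a_t=\|\Pi(z_t-z_t')\|,\qquad b_t=\|(I-\Pi)(z_t-z_t')\|.$$
If $a_t\ge b_t$, then $\|z_t-z_t'\|\le2a_t$, and hence
$$a_{t+1}\ge(1+\kappa\gamma_t/2)a_t\ge b_{t+1}.$$
Since $\sum_t\gamma_t=\infty$, the inequality $a_k>b_k$ would force $a_t\to\infty$. Therefore $a_k\le b_k$. The points that stay in $U$ from round $k$ onward consequently lie on a Lipschitz graph over a subset of a proper subspace. They form a null set, as does their preimage under $F_{k-1}\circ\cdots\circ F_0$.

Countably many of the balls $U$ cover all strict saddles, and a trajectory converging to a strict saddle eventually stays in one of them. A union over these balls and over $k$ proves (a).

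**Proof of Theorem 1(c).** For fixed $t$ and $z$, the product in (4) does not depend on $\alpha$. The Jacobian is singular only if $-(1-\alpha)/\alpha$ is an eigenvalue of that product, which happens for at most $d$ values of $\alpha$.

The standard Gaussian measures of the closed sets $Z_{t,\alpha}=\{\det DF_t=0\}$ therefore sum to at most $d$ over any finite collection of values of $\alpha$. So, outside a countable set of $\alpha$, all the sets $Z_{t,\alpha}$ are null. Preimages of null sets are then null, and the preceding proof applies.

**Proof of Theorem 1(b).** We first show how to insert a prescribed Hessian without increasing the smoothness constant.

**Lemma 2.** *Let $d\ge2$ and $r>0$. Let $R$ be symmetric and orthogonal, and let $B$ be symmetric with $\|B\|<\ell$. There is a $C^\infty$, $\ell$-smooth function $Q$ with $\nabla Q(x)=\ell Rx$ near zero and $Q(x)=\frac12\langle x,Bx\rangle$ for $\|x\|\ge r$.*

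*Proof.* Put $\Pi=(I+R)/2$ and $C=(\ell I+B)(\ell I-B)^{-1}\succ0$. Consider the following convex function and its Moreau envelope:
$$\varphi(y)=\max\{\|\Pi y\|,\tfrac12\langle y,Cy\rangle-1\},\qquad M(x)=\min_y\{\varphi(y)+\tfrac12\|x-y\|^2\}.$$
Both $M$ and $\frac12\|\cdot\|^2-M$ are convex. Also, $\nabla M(x)=x-y$, where $y$ is the unique point with $x-y\in\partial\varphi(y)$. For small $x$ this point is $x-\Pi x$, and for large $x$ it is $(I+C)^{-1}x$.

It follows that $Q_0=\ell(2M-\frac12\|\cdot\|^2)$ has gradient $\ell Rx$ near zero and $Bx$ outside a ball. Moreover, both functions $\frac\ell2\|\cdot\|^2\pm Q_0$ are convex. Convolution with an even, smooth probability kernel of small support preserves these properties. Adding a constant and rescaling to $\beta^2Q(x/\beta)$, with $\beta$ small, finishes the construction. ∎

Now let $\gamma_kL\ge h_*$ and put $\ell=h_*/\gamma_k\le L$. Apply Lemma 1(b) with $v=e_d$ and a root of $p_k$ of modulus $\ell$. Reversing the order of the resulting matrices transposes $J$. We obtain matrices $H_l=\ell R_l$ for which
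$$e_d^\top J=0. \tag{9}$$

Choose a smooth coercive $\chi:\mathbb R\to\mathbb R$ with bounded second derivative and $\chi(w)=-w^2/2$ for $|w|\le1$. Let
$$f^0(x)=\frac\nu2\sum_{a<d}x_a^2+\nu\chi(x_d).$$
Take $0<\nu<\min\{\ell,L/2\}$ small enough that $f^0$ is $L$-smooth. On the slab $|x_d|\le1$ its Hessian is $B=\nu\operatorname{diag}(1,\dots,1,-1)$, so the origin is a non-degenerate strict saddle.

Started at $e_1$, Lookahead on $f^0$ evaluates gradients at
$$\bar x_{t,l}=(1-\gamma_t\nu)^l\prod_{t'<t}p_{t'}(\nu)\,e_1,\qquad0\le l<\tau.$$
These points are nonzero and tend to zero, because $0<p_t(\nu)\le1-\alpha\gamma_t\nu$. Their coefficients are polynomials in $\nu$ of pairwise distinct degrees $t\tau+l$. Excluding countably many $\nu$, we may assume the points are distinct.

Choose $r<1$ so that each $\bar x_{k,l}$ is at distance greater than $3r$ from zero and from all the other points. Let $Q_l$ be given by Lemma 2 for $R_l$, and define
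$$f(x)=f^0(x)+\sum_{l=0}^{\tau-1}\Big[Q_l(x-\bar x_{k,l})-\tfrac12\langle x-\bar x_{k,l},B(x-\bar x_{k,l})\rangle\Big].$$
The modifications are supported in disjoint balls, where the Hessian has norm at most $\ell$. Hence $f$ is coercive, $C^\infty$ and $L$-smooth. Near $\bar x_{k,l}$,
$$\nabla f(x)=\nabla f^0(\bar x_{k,l})+H_l(x-\bar x_{k,l}).$$
In particular, the reference trajectory $\bar z_t=\bar x_{t,0}$ is unchanged.

For every $z_0$ sufficiently close to $e_1$, round $k$ gives exactly
$$z_{k+1}-\bar z_{k+1}=J(z_k-\bar z_k),$$
and this difference has norm less than $r$. By (9), $z_{k+1}$ lies in the hyperplane $x_d=0$. On this hyperplane, the steps and rounds for $f^0$ are multiplications by scalars in $(0,1)$. By induction, all later evaluation points stay within $r$ of their reference points and miss the modified balls. Thus $z_t\to0$.

Finally, replacing $f$ by $\beta^2f((x-b)/\beta)$ preserves $L$ and maps trajectories by $x\mapsto b+\beta x$. The attracted neighborhood can therefore be made to contain any given ball. ∎

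**Proof of Theorem 2.** Since $\nabla f_j(0)=0$,
$$\nabla f_j(x)=\hat H_j(x)x,\qquad \hat H_j(x)=\int_0^1\nabla^2f_j(sx)\,ds. \tag{10}$$
Thus $z_{t+1}=\hat J_tz_t$, where $\hat J_t$ is an average of $n$ matrices of the form (4). Let $J_t$ be the corresponding average built from the Hessians at zero, with the same sampled indices. Then $\hat J_t-J_t\to0$ as $z_t\to0$, uniformly over the indices.

Both matrices have smallest singular value at least $\delta$. For $n=1$ this is Lemma 1(a). For $n\ge2$, average the bounds on $\langle v,Jv\rangle$ from that lemma. In particular, $z_t\ne0$ for all $t$.

We need an elementary inequality. If $\|x\|\ge\delta$ and $\|y\|\ge1$, then
$$\log\frac{\|x\|}{\|y\|}\ge a-\Big(2+4\log\frac1\delta\Big)\|x-y\|^2,\qquad a=\frac{\langle y,x-y\rangle}{\|y\|^2}. \tag{11}$$
To prove it, set $b=\|x-y\|/\|y\|\ge|a|$. If $b\le1/2$, the left side is at least $\log(1+a)\ge a-b^2$. If $b>1/2$, it is at least
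$$-\log(\|y\|/\delta)\ge a-\big(2+4\log(\|y\|/\delta)\big)b^2.$$
Now use $\|y\|\ge1$ and $1+2\log\|y\|\le\|y\|^2$.

Condition on the past, and put $v=z_t/\|z_t\|$ and $H=\nabla^2f(0)$. By independence, $y=\mathbb E[J_tv]=p(H)v$, so $\|y\|\ge1+\alpha\tau\gamma\mu$.

For one agent, let $V_l$ be the total variance of the vector obtained by applying $l$ linearized steps to $v$. This vector has norm at most $(1+\gamma L)^l$. Splitting the next step into its conditional mean and fluctuation gives
$$V_{l+1}\le(1+\gamma L)^2V_l+\gamma^2L^2(1+\gamma L)^{2l},\qquad V_0=0.$$
Since the agents are independent,
$$\mathbb E\|J_tv-y\|^2\le\alpha^2\tau\gamma^2L^2(1+\gamma L)^{2\tau-2}/n.$$

Apply (11) with $x=J_tv$. The term $a$ has mean zero. By (8), the bounded variables $X_t=\log\|J_tv\|$ have conditional means at least some constant $c>0$. The strong law for bounded martingale differences yields
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}X_t\ge c\qquad\text{almost surely}.$$
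On the event $z_t\to0$, we also have $\log(\|z_{t+1}\|/\|z_t\|)-X_t\to0$. Together these imply $\|z_t\|\to\infty$, so that event has probability zero. ∎

**Proof of Theorem 3.** We first claim that any unit vector $v$ is annihilated by some average of $n$ matrices (4), with symmetric $H_l$ of norm at most $L$. For $n=1$, apply Lemma 1(b) to a root in $D$. For $n\ge2$, continuity and $p(0)=1$ give $\lambda\in D$ with $\operatorname{Re}p(\lambda)=0$. The assumption on $d$ provides unit vectors $u_1,\dots,u_n\perp v$ that sum to zero. Applying Lemma 1(b) with $u_k$ for agent $k$ proves the claim.

Choose $d$ such averages in succession. As long as the preceding product is nonzero, let the next average annihilate a unit vector in its range. The rank drops each time, so
$$J^{(d)}\cdots J^{(1)}=0. \tag{12}$$

List the $dn\tau$ Hessians used here. Append $\nu I$, where $\nu=\min\{L,1/(2\gamma)\}$. Then append copies of $-LI$ until they form a fraction $\phi\ge1-\varepsilon/2$ of the list. If $\gamma L<1$, take enough copies that also
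$$\phi\log(1+\gamma L)+(1-\phi)\log(1-\gamma L)>0. \tag{13}$$
Call the resulting matrices $A_1,\dots,A_m$. Their mean is at most $-(1-\varepsilon)LI$.

Using orthonormal eigendecompositions $A_j=\sum_a\lambda_{ja}u_{ja}u_{ja}^\top$, define
$$f_j(x)=\frac\nu2\|x\|^2+\sum_{a=1}^d(\lambda_{ja}-\nu)\sqrt{1+\langle u_{ja},x\rangle^2}.$$
These functions are analytic and coercive, with $\nabla f_j(0)=0$ and $\nabla^2f_j(0)=A_j$. Each Hessian eigenvalue lies between $\nu$ and some $\lambda_{ja}$, so they are $L$-smooth. Moreover,
$$\|\nabla f_j(x)-\nu x\|\le2L\sqrt d, \tag{14}$$
which bounds the gradient noise.

We prove the convergence in (a) and (b) together, with perturbed parameters $\alpha',\gamma'$. Initially take $\eta<\min\{\alpha,\gamma,\nu\}$.

*Convergence from a neighborhood of zero.* Divide the rounds into blocks of $d$. By (10), every iterate in a block has norm at most $K=(1+4\gamma L)^{d\tau}$ times the block's initial norm. With probability $\theta=m^{-dn\tau}$, a block draws the indices used in (12). Choose $\beta\in(0,1)$ such that
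$$\theta\log\beta+(1-\theta)\log K<0. \tag{15}$$

The matrix of a block is a polynomial in $\alpha'$, $\gamma'$ and the matrices (10). By (12) and continuity, we can decrease $\eta$ and choose $r>0$ so that the distinguished block multiplies the norm by at most $\beta$ whenever it starts in $\|z\|\le r$.

Let $S_k$ be the random walk with increment $\log\beta$ on distinguished blocks and $\log K$ on the others. By (15), $S_k\to-\infty$ almost surely. Choose $N\ge0$ with $\mathbb P(\sup_kS_k\le N)\ge1/2$. On this event, if $\|z_0\|\le re^{-N}$, induction gives $\|z_{kd}\|\le\|z_0\|e^{S_k}\le r$. Hence $z_t\to0$ with probability at least $1/2$ from this smaller ball.

*Convergence from every initialization.* By (14) and $\gamma'\nu\le1$, each fast step satisfies
$$\|x^+\|\le\big(1-\gamma'(\nu-\eta)\big)\|x\|+2\gamma'L\sqrt d.$$
The slow iterates therefore remain in a deterministic ball that depends on $z_0$. For the sample with $A_j=\nu I$, the additive term is absent. A fixed number of rounds drawing only that sample brings every point of this ball within $re^{-N}$ of zero.

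Consequently, the conditional probability of $\{z_t\to0\}$ given the first $k$ rounds is bounded below by a positive constant independent of $k$. By Lévy's zero–one law, these conditional probabilities converge to the indicator of the event. The event therefore has probability one.

*Comparison with SGD.* Let $0<\gamma'\le\gamma<1/L$. Every SGD step multiplies the norm by at least $1-\gamma'L>0$. Near zero, a sample with $A_j=-LI$ multiplies it by $1+\gamma'L+o(1)$. The left side of (13) is concave in the learning rate and vanishes at zero, so it is positive at $\gamma'$. As in the proof of Theorem 2, the strong law rules out convergence to zero. ∎

**Remark.** The point reached can even maximize every individual loss. For $n=1$, $\alpha<1/2$ and large $\tau$, we have $q\cos(\pi/\tau)>1$, so $p$ has a root $\lambda$ with negative real part. Choose $c<0$ with $|\lambda-c|<|c|$ in Lemma 1(b), allowing a larger smoothness constant. All Hessians in (12) are then negative definite. On the corresponding quadratic losses, every SGD step from a nonzero point moves away from the common maximizer. Lookahead nevertheless reaches it in finitely many rounds almost surely.

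## 4. CONCLUSIONS

Lookahead can lose the saddle avoidance of its base optimizer while retaining its first-order guarantees. The exact boundary is determined by the complex roots of the polynomial that describes one round on quadratics. With exact gradients, almost any change of the slow step removes the failure. With sampled gradients, convergence to a local maximum can persist on an open set of hyperparameters.

These are worst-case results. The distinguished sample sequence in Theorem 3 is rare, so the perturbation radius may be very small and the convergence very slow. The construction also uses noise that vanishes at the maximum. It would be useful to find the thresholds for base optimizers with momentum, and to decide whether, with exact gradients and fixed $f$ and $\alpha$, almost every fast learning rate is safe.
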